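# A $K^{3/2}$ law for importance resampling of Shrinkage Inverse-Wishart posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang (2025) samples the Shrinkage Inverse-Wishart ($\mathcal{SIW}$) distribution by importance resampling from uniformly distributed eigenvectors. We study how the number $M$ of proposals must grow with the dimension $K$ when the target is the posterior from $n$ Gaussian observations. The prior has a fixed degree of freedom and a scale matrix with eigenvalues bounded above and below. The true covariance has eigenvalues between a positive constant and a power of $K$, and $n$ is at most a power of $K$.

For $n\ge K\log^7K$, any fixed accuracy in total variation requires $\log M\ge(1-o(1))(K/2)^{3/2}$ with high probability, for every such covariance. No clipping, reweighting or change of the eigenvalue proposal avoids this bound. The constant is sharp, since the unclipped algorithm attains it on white noise. We also find the exact constant in a window of nearly spherical covariances, and the exact squared Frobenius error $\sqrt2K^{3/2}/n$ of a posterior draw at the identity. For $n\ge2K$, the sharp order of $\log M$ remains $K^{3/2}$ up to logarithmic factors.

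## 1 Introduction

The $\mathcal{SIW}$ prior of Berger et al. (2020) weakens the eigenvalue repulsion of the Inverse-Wishart prior while keeping conjugacy. We work with the member of the family that removes the repulsion entirely.

**Definition 1.1.** Let $\nu>1$ and let $\Psi$ be a positive definite $K\times K$ matrix. The distribution $\mathcal{SIW}(\nu,\Psi,1)$ has density proportional to
$$|\Sigma|^{-\nu}\exp\left(-\tfrac12\operatorname{tr}\Sigma^{-1}\Psi\right)\prod_{i<j}|\lambda_i-\lambda_j|^{-1}$$
on positive definite matrices $\Sigma$, where the $\lambda_i$ are the eigenvalues of $\Sigma$.

Let the rows of an $n\times K$ matrix $X$ be independent $\mathcal N(0,\Sigma)$ vectors. The prior $\mathcal{SIW}(\nu_0,\Psi_0,1)$ then gives the posterior $\mathcal{SIW}(\nu_0+n/2,\Psi_0+X^\top X,1)$, so a sampler for the family is a posterior sampler.

Jiang (2025) gave such a sampler by sampling importance resampling (SIR). It draws $M$ uniform orthogonal matrices, attaches eigenvalues to each, and resamples, with or without clipping the largest weights. Its guarantees concern $M\to\infty$ with $K$ fixed. In the reported experiments $\nu$ is fixed, and the effective sample size is higher at $K=100$ than at $K=10$. Proposals of this kind have since been used in a brain connectivity model (Jiang et al. 2026).

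In this paper, we determine the smallest possible cost of this approach for posteriors. Under the assumptions of the abstract and $n\ge K\log^7K$, it is
$$M=\exp\left\{(1+o(1))(K/2)^{3/2}\right\}.$$
No true covariance allows fewer proposals, and white noise needs no more. The exponent matches neither the $K$ eigenvalues nor the $K(K-1)/2$ eigenvector coordinates. It comes from a reciprocity: the less spread the eigenvalues of a posterior draw are, the more the draw overfits the data. Either feature makes its eigenvectors hard to find by chance.

Weight collapse in high dimension is well known (Bengtsson et al. 2008, Agapiou et al. 2017), and González et al. (2026) give conditions for polynomial cost. Chatterjee & Diaconis (2018) show that the required sample size is governed by the log-weight under the target. Brown (2026) gives a related characterization for independence Metropolis–Hastings. These criteria leave the log-weight to be evaluated, and that evaluation is our contribution. On the statistical side, Kim et al. (2025) obtain posterior rates for eigenvalues and eigenvectors under a generalized $\mathcal{SIW}$ prior. We are not aware of earlier work identifying the scale $K^{3/2}$ for these posteriors.

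**Organization of the paper.** Section 2.1 relates the sample size to the log-weight. Section 2.2 treats white noise, Section 2.3 a general covariance, and Section 2.4 the nearly spherical case. Section 3 concludes. The proofs are in the appendices.

## 2 Methods

We let $K\to\infty$. The rows of $X$ are independent $\mathcal N(0,\Sigma_0)$ vectors and the prior is $\mathcal{SIW}(\nu_0,\Psi_0,1)$. The quantities $n,\Psi_0,\Sigma_0$ are deterministic and may depend on $K$. Throughout, for fixed $\nu_0>1$ and $\kappa\ge2$, we assume
$$\kappa^{-1}I\preceq\Psi_0\preceq\kappa I,\qquad \kappa^{-1}I\preceq\Sigma_0\preceq K^\kappa I,\qquad 2K\le n\le K^\kappa. \tag{2.1}$$
Put $S=X^\top X$, $\nu=\nu_0+n/2$ and $\Psi=\Psi_0+S$, and let $\pi$ be the posterior.

Write $\Sigma=\Gamma\operatorname{diag}(\lambda_i)\Gamma^\top$ with unordered eigenvalues, and let $\Gamma_i$ be the columns of $\Gamma$. Under $\pi$, given $\Gamma$, the $\lambda_i$ are independent $\mathcal{IG}(\nu-1,\frac12\Gamma_i^\top\Psi\Gamma_i)$ variables. The density of $\Gamma$ with respect to the uniform probability on the orthogonal group $\mathcal O_K$ is
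$$w(\Gamma)\propto\prod_{i=1}^K(\Gamma_i^\top\Psi\Gamma_i)^{-(\nu-1)},\qquad \int w\,d\Gamma=1 .$$
Algorithm 2 of Jiang (2025), which we call SIR, proposes $\Gamma$ uniformly and the $\lambda_i$ from their exact conditional law. It resamples with weights $w$.

Let $\mathbb P$ be the joint law of the data and one posterior draw. "With high probability" (w.h.p.) means with probability tending to one. We set
$$L=\log w(\Gamma)\ \text{ at the posterior draw},\qquad \ell=(K/2)^{3/2}.$$

### 2.1 Sample size and log-weight

**Definition 2.1.** A *uniform-frame sampler* with $M$ proposals generates $\Gamma^{(1)},\dots,\Gamma^{(M)}$. Given $X$, each is uniform on $\mathcal O_K$ up to the order and signs of its columns. Every output has the form $\Gamma^{(m)}\Delta\Gamma^{(m)\top}$, where the index $m$ and the positive diagonal matrix $\Delta$ are chosen by an arbitrary rule.

The proposals need not be independent. The class contains SIR, its clipped version for every clipping size, and independence Metropolis–Hastings started from the same proposal.

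**Proposition 2.1.** *Fix $X$ and $t\in\mathbb R$. Let $d$ be the total variation distance between $\pi$ and the law of an output.*

*(i) For every uniform-frame sampler, $d\ge\pi(L>t)-Me^{-t}$.*

*(ii) For SIR, $d\le\pi(L>t)+e^t/M$.*

This is a total variation form of the criterion of Chatterjee & Diaconis (2018). Fix $\varepsilon\in(0,1)$. Let $M_{\rm SIR}$ be the least $M$ for which SIR achieves $d\le\varepsilon$, and $M_{\rm opt}$ the least $M$ for which some uniform-frame sampler does. If deterministic bounds $0\le t_1\le L\le t_2$ hold w.h.p., then w.h.p.
$$t_1-O(1)\le\log M_{\rm opt}\le\log M_{\rm SIR}\le t_2+O(1). \tag{2.2}$$

### 2.2 Simplified case: $\Sigma_0=\sigma^2I$

**Theorem 2.1.** *Assume (2.1) and $\Sigma_0=\sigma^2I$.*

*(i) For some $C=C(\nu_0,\kappa)$, each of $L$, $\log M_{\rm opt}$ and $\log M_{\rm SIR}$ lies w.h.p. between $K^{3/2}/\log^CK$ and $K^{3/2}\log^CK$.*

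*(ii) If $n\ge K\log^7K$, each of them divided by $\ell$ tends to $1$ in probability. Moreover, a posterior draw satisfies*
$$\frac{n}{K^{3/2}}\,\big\|\Sigma/\sigma^2-I\big\|_F^2\xrightarrow{P}\sqrt2 .$$

In case (ii), plain SIR is therefore optimal in its class to first order in $\log M$. The last statement measures the benefit of the prior when all true eigengaps vanish. The sample covariance has squared error of order $K^2/n$, and a posterior draw improves on it by a factor of order $\sqrt K$.

### 2.3 General matrix

Our main result says that white noise is the cheapest case.

**Theorem 2.2.** *Assume (2.1).*

*(i) For some $C=C(\nu_0,\kappa)$, both $L$ and $\log M_{\rm opt}$ are w.h.p. at least $K^{3/2}/\log^CK$.*

*(ii) If $n\ge K\log^7K$, both are w.h.p. at least $(1-o(1))\,\ell$.*

The proof of (ii) attaches two normalized numbers to a posterior draw. The first, $x$, measures the spread of the bulk of its eigenvalues. The second, $y$, measures how much closer to white its residuals are than Gaussian noise would be. Unless $L$ is already much larger than $\ell$, we show that
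$$L\ge(1-o(1))\,x\ell,\qquad L\ge(y-o(1))\,\ell,\qquad xy=1+o(1).$$
One of $x$ and $y$ is then at least $1-o(1)$. The argument never needs to locate the posterior, which is why it applies to every $\Sigma_0$.

**Example 2.1** (Factor models). Theorem 2.2 applies to $\Sigma_0=I+\Lambda\Lambda^\top$ with any number of factors, provided $\|\Lambda\|$ is at most a power of $K$.

**Example 2.2** (Asymptotic variance). The central limit theorem of Jiang (2025, Theorem 2.2) involves the variance of $w[f-\pi(f)]$ under the proposal. Suppose $f$ takes the values $\pm1$ and $\pi(f)=0$. This variance then equals $\pi(w)$. In case (ii) it is w.h.p. at least $e^{(1-o(1))\ell}$.

### 2.4 Nearly spherical matrices

The next result describes how the cost rises above its minimum.

**Theorem 2.3.** *Assume (2.1) and $n\ge K\log^7K$. Let $\sigma^2=\operatorname{tr}\Sigma_0/K$, and suppose that*
$$\big\|\Sigma_0/\sigma^2-I\big\|\le\kappa K^{1/4}n^{-1/2},\qquad \frac n{4\ell}\big\|\Sigma_0/\sigma^2-I\big\|_F^2\to h .$$
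*Then each of $L$, $\log M_{\rm opt}$, $\log M_{\rm SIR}$ and $\frac n4\|\Sigma/\sigma^2-I\|_F^2$, divided by $\ell$, converges in probability to*
$$x_h=\frac{h+\sqrt{h^2+4}}2 .$$

Up to $o(\ell)$, the quantity $h\ell$ is the Kullback–Leibler divergence of the law of the data from white noise. The additional cost $(x_h-h)\ell=\ell/x_h$ is due to overfitting.

**Example 2.3** (Two-level spectrum). Let $K$ be even, and let $\Sigma_0$ have the eigenvalues $1\pm t(2K)^{1/4}n^{-1/2}$ with equal multiplicities, for a fixed $t$. Then $h=t^2$.

## 3 Conclusion

Under (2.1) and $n\ge K\log^7K$, resampling from uniform eigenvectors needs at least $\exp\{(1-o(1))(K/2)^{3/2}\}$ proposals for an $\mathcal{SIW}$ posterior, and this bound is attained. Transforming the weights cannot lower it, so a faster method must adapt the eigenvectors to the data. The bound says nothing about such methods, which include the Gibbs sampler of Berger et al. (2020). Our results are asymptotic. For $2K\le n<K\log^7K$ we obtain the exponent $3/2$ but not the constant.

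## A Notation and known results

We write $\|\cdot\|$ for the operator norm and $\tau$ for the trace divided by the dimension. Constants $c,C$ depend only on $\nu_0$ and $\kappa$. The symbol $\tilde O$ hides factors $C\log^CK$, and $K$ is assumed large. Put
$$\omega=\log K,\qquad \eta=K^{-0.22},\qquad r=K^{0.97}.$$
Then $K^{-1/2}\le\eta^2$ and $K^2\eta^5=K^{0.9}$. Lipschitz constants of matrix functions refer to the Frobenius norm.

**(A1)** Let $Y$ be an $n\times k$ standard Gaussian matrix with $k\le n$. A 1-Lipschitz function of $Y$ is within $t$ of its mean, except with probability $2e^{-t^2/2}$. With the same exceptional probability, all singular values of $Y$ are within $\sqrt k+t$ of $\sqrt n$ (Davidson & Szarek 2001).

**(A2)** The group $SO(k)$ has Ricci curvature $(k-2)/4$. Let $k\ge8$, and consider a probability density on it whose logarithm has Hessian at most $k/8$. By the Bakry–Émery criterion, a 1-Lipschitz function is then within $t$ of its mean, except with probability $2e^{-ckt^2}$ (Anderson et al. 2010, Section 4.4). Conjugating a symmetric matrix uniformly by $SO(k)$ or by $\mathcal O_k$ gives the same law.

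**(A3)** The vector of singular values is a 1-Lipschitz function of a matrix. A 1-Lipschitz real function is also 1-Lipschitz on symmetric matrices (Bhatia 1997). If $\Sigma,\Sigma'$ are positive definite and $\Sigma^{-1}\Sigma'$ has eigenvalues $e^{l_i}$, then $\|\log\Sigma-\log\Sigma'\|_F^2\le\sum l_i^2$ (Bhatia 2007, Theorem 6.1.4).

**(A4)** For $Y$ as in (A1), the lower triangular Cholesky factor of $Y^\top Y$ has independent entries. Those below the diagonal are standard normal, and the square of the $i$th diagonal entry is $\chi^2_{n-i+1}$ (Muirhead 1982). Put $\gamma=\sqrt{k/n}$ and $G=(Y^\top Y/n-I)/\gamma$. The first four Wishart moments give
$$\mathbb E\,\tau(G^j)=\mu_j+O(1/k),\qquad(\mu_1,\mu_2,\mu_3,\mu_4)=(0,1,\gamma,2+\gamma^2).$$

## B Weights, likelihood ratios and residuals

*Proof of Proposition 2.1.* The weight is invariant under permutations and sign changes of the columns. It is therefore a function of $\Sigma$ when the eigenvalues are distinct, which holds $\pi$-almost surely. Let $\mathcal E$ be the set of such $\Sigma$ with $w>e^t$. An output can lie in $\mathcal E$ only if some $w(\Gamma^{(m)})>e^t$. By Markov's inequality this has probability at most $Me^{-t}$, which proves (i).

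For (ii), let $w_2,\dots,w_M$ be weights of independent proposals. At a point of weight $w$, the output of SIR has density $\mathbb E[M/(w+w_2+\dots+w_M)]$ with respect to $\pi$. By Jensen's inequality this is at least $M/(w+M-1)\ge1-w/M$. Hence $d\le\int\min(1,w/M)\,d\pi$. ∎

By (2.2), all claims about sample sizes follow from the corresponding claims about $L$.

We now use the precisions $\theta_i=1/\lambda_i$, and write $\Theta=\operatorname{diag}(\theta)$. The prior density with respect to $d\theta\,d\Gamma$ is
$$g(\theta,\Gamma)=c_0\prod_i\theta_i^{\nu_0-2}\exp\left(-\tfrac12\theta_i\Gamma_i^\top\Psi_0\Gamma_i\right),\qquad c_0=e^{O(K)}.$$
We use the following functions of $X$:

- $p_{\theta,\Gamma}$ is the likelihood, and $Z=\iint g\,p_{\theta,\Gamma}\,d\theta\,d\Gamma$.
- $p_0=p_{\theta^0,\Gamma^0}$ is the true density, and $R=\log(p_{\theta,\Gamma}/p_0)$.
- For $J\subset[K]$, $\bar p^J_{\theta,\Gamma}$ is the average of $p_{\theta,\Gamma U}$ over orthogonal $U$ acting only on the coordinates in $J$. For $J=[K]$ we write $\bar p_\theta$.

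Put $\psi_i=\Gamma_i^\top\Psi\Gamma_i$. Under $\mathbb P$ the $\theta_i\psi_i$ are independent $\chi^2_{2\nu-2}$ variables. So w.h.p.
$$\max_i|\theta_i\psi_i/n-1|=o(1). \tag{B.1}$$
By (A1), w.h.p. $cnI\preceq\Psi\preceq CnK^\kappa I$. We can therefore fix a box $\Omega=[c_1K^{-\kappa},C_1]^K$ that contains $\theta^0$ and w.h.p. contains $\theta$. On this box, and on the box with half its lower endpoint, $\log g=O(K\omega)$.

Let $\theta'\in\Omega$. If $(1-1/n)\theta_i'\le\theta_i\le\theta'_i$ for all $i$, then $p_{\theta,\Gamma}\ge2^{-K}p_{\theta',\Gamma}$. Integrating over these $\theta$ and over $\Gamma$ gives
$$Z\ge e^{-CK\omega}\,\bar p_{\theta'}\qquad\text{for all }X\text{ and all }\theta'\in\Omega. \tag{B.2}$$

**Lemma B.1.** *W.h.p. the following hold.*

*(i) $L\le\log(p_{\theta,\Gamma}/\bar p_{\theta'})+\tilde O(K)$ for all $\theta'\in\Omega$.*

*(ii) $L\ge R-\tilde O(K)$.*

*(iii) $L\ge\log(p_{\theta,\Gamma}/\bar p^J_{\theta,\Gamma})-\tilde O(K)$ for all $J\subset[K]$.*

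*Proof.* Let $f$ be the $\chi^2_{2\nu-2}$ density. Factoring the posterior gives
$$g\,p_{\theta,\Gamma}/Z=w(\Gamma)\prod_i\psi_if(\theta_i\psi_i).$$
Since $\int f|\log f|=O(\omega)$, w.h.p. $L=\log(p_{\theta,\Gamma}/Z)+\tilde O(K)$. Part (i) now follows from (B.2). Part (ii) follows from $\mathbb E[Z/p_0]=1$ and Markov's inequality.

For (iii), the event $\{\bar p^J_{\theta,\Gamma}\le e^{-K\omega^2}Z\}$ is invariant under the rotations that define $\bar p^J$. Its posterior probability on $\Omega$ is therefore at most
$$\frac{e^{CK\omega}}Z\int_\Omega\!\int\bar p^J_{\theta,\Gamma}\,\mathbf 1\{\bar p^J_{\theta,\Gamma}\le e^{-K\omega^2}Z\}\,d\Gamma\,d\theta\le e^{C'K\omega-K\omega^2}.$$
Sum over the $2^K$ sets $J$. ∎

The *residual matrix* is $Y=X\Gamma\Theta^{1/2}$. The next lemma is the prior mass argument of Ghosal et al. (2000), applied modulo rotations.

**Lemma B.2.** *Let $\mathcal F$ be a measurable set of pairs $(\theta,Y)$ with $\theta$ in a set $\Omega'$. Suppose that each $\theta$-section of $\mathcal F$ has standard Gaussian measure at most $q$. Then for every $z>0$,*
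$$\mathbb P\big((\theta,Y)\in\mathcal F\big)\le\mathbb P(Z<z\bar p_{\theta^0})+\frac qz\int_{\Omega'}\sup_\Gamma g(\theta,\Gamma)\,d\theta. \tag{B.3}$$
*In particular, a property of $(\theta,Y)$ holds w.h.p. if, for each $\theta\in\Omega$, it fails for standard Gaussian $Y$ with probability at most $e^{-K\omega^2}$.*

*Proof.* Put $N(X)=\iint(\sup_\Gamma g)\,\mathbf 1_{\mathcal F}\,p_{\theta,\Gamma}(X)\,d\Gamma\,d\theta$. When $Z\ge z\bar p_{\theta^0}$, the posterior probability of $\mathcal F$ is at most $N/(z\bar p_{\theta^0})$. This ratio is invariant under $X\mapsto XU$ for $U\in\mathcal O_K$. Its mean under $p_0$ thus equals its mean under $\bar p_{\theta^0}$, which is $z^{-1}\int N\,dX$. Under $p_{\theta,\Gamma}$ the matrix $Y$ is standard Gaussian, and (B.3) follows. For the last claim, use (B.2). ∎

Call $J\subset[K]$ *admissible* if $k=|J|\ge K-r$. Let $T=Y^\top Y/n$, with principal submatrix $T_J$. For admissible $J$ define
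$$\gamma=\sqrt{k/n},\qquad G=(T_J-I)/\gamma,\qquad y=\sqrt{k/2}\,\big(1-\tau(G^2)\big).$$
Let $Q(T)=\frac n2\operatorname{tr}(T-I-\log T)$, and let $\bar Q$ be its mean for standard Gaussian $Y$.

**Lemma B.3.** *W.h.p. the following hold for all admissible $J$.*

*(i) $\|G\|=\tilde O(1)$. For every diagonal $D$ and $1\le j\le4$,*
$$\tau(DG^j)=\tau(D)\mu_j+\|D\|\,\tilde O(K^{-1/2}).$$
*If $\tau(D)=0$, then also $\tau(DGDG)=\|D\|^2\tilde O(K^{-1/2})$. In particular, $y=\tilde O(1)$.*

*(ii) $R=\tilde O(K^{3/2})$.*

*(iii) If $n\ge K\log^7K$, then $R$ and $\bar Q-Q(T)$ both equal $(y+o(1))\ell$.*

*Moreover, if $K/n\to0$, $Y$ is standard Gaussian and $t>0$ is fixed, then*
$$P\big(Q(T)\le\bar Q-t\ell\big)\le\exp\{-Kt^2/4+o(K)\}. \tag{B.4}$$

*Proof.* We prove each estimate on $Y$ for standard Gaussian $Y$, with failure probability $O(e^{-2K\omega^2})$. A union bound over $e^{O(K)}$ choices and Lemma B.2 then transfer the estimates to $\mathbb P$.

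(i) Write the singular values of the columns of $Y$ in $J$ as $\sqrt n+\sqrt k\,t_i$. The eigenvalues of $G$ are $2t_i+\gamma t_i^2$. By (A1), $|t_i|\le3\omega$, so $\|G\|=\tilde O(1)$.

Consider a statistic $k^{-1}\sum f(t_i)$ whose second moment is polynomially bounded. Replace $f$ by the function that agrees with it on $[-3\omega,3\omega]$ and is extended by constants. By Cauchy–Schwarz, this changes the mean by $O(e^{-K})$ for the functions used below. By (A3), the new statistic has Lipschitz constant $k^{-1}\sup_{|t|\le3\omega}|f'|$. By (A1), the original statistic therefore differs from its mean by at most
$$C\omega K^{-1/2}\sup_{|t|\le3\omega}|f'(t)|+O(e^{-K}). \tag{B.5}$$
With (A4), this gives $\tau(G^j)=\mu_j+\tilde O(K^{-1/2})$.

Given its spectrum, $G$ is a uniform conjugate of a diagonal matrix. Let $D$ be a diagonal sign matrix, and let $D_1,D_2$ be traceless parts of such matrices. As functions of the conjugating matrix, $\tau(DG^j)$ and $\tau(D_1GD_2G)$ have Lipschitz constant $\tilde O(K^{-1/2})$. Their conditional means are
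$$\tau(D)\tau(G^j)\qquad\text{and}\qquad\tau(D_1D_2)\,(\mathbb EG_{11}^2-\mathbb EG_{12}^2).$$
Here $\mathbb EG_{12}^2\le\|G\|^2/(k-1)$ and $\mathbb EG_{11}^2\le\tau(G)^2+2\|G\|^2/k$. Apply (A2) with $t=C\omega$, and take convex combinations of sign matrices.

(ii) By (A4), $Q(T)=\sum_{i\le K}Q_i$, where
$$Q_i=\tfrac12\chi^2_{i-1}+\zeta_i,\qquad\zeta_i=\tfrac n2(\xi_i-1-\log\xi_i),\qquad n\xi_i\sim\chi^2_{n-i+1},$$
and all the variables are independent. Let $|t|\le1/4$, $d=(i-1)/2$ and $m=(1-t)n/2-d$, so that $m\ge n/8$. With $f_\Gamma$ the gamma function,
$$\mathbb Ee^{t\zeta_i}=\Big(\frac n{2e}\Big)^{tn/2}(1-t)^{-m}\frac{f_\Gamma(m)}{f_\Gamma(n/2-d)}.$$
Since $(\log f_\Gamma)''(m)\le1/m+1/m^2$, the second derivative in $t$ of the logarithm is at most
$$\frac{d^2}{m(1-t)^2}+\frac{n^2}{4m^2}=O(1+K^2/n).$$
Consequently
$$\log\mathbb Ee^{t(Q_i-\mathbb EQ_i)}\le\frac{t^2}2\left\{\frac{i-1}{2(1-|t|)^2}+C\Big(1+\frac{K^2}n\Big)\right\}. \tag{B.6}$$
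Summing over $i$ and applying Chernoff's bound gives $|Q(T)-\bar Q|\le C\omega K^{3/2}$. If $K/n\to0$ and $t\to0$, the sum of the right sides is $(1+o(1))t^2K^2/8$, which gives (B.4).

Let $T_0=\Sigma_0^{-1/2}S\Sigma_0^{-1/2}/n$. The form of the Gaussian likelihood gives $R=Q(T_0)-Q(T)$. Under $\mathbb P$, $Q(T_0)$ has mean $\bar Q$ and, by (B.6), variance $O(K^2)$. Hence w.h.p.
$$R=\bar Q-Q(T)+\tilde O(K), \tag{B.7}$$
which proves (ii).

(iii) Order the indices with $J$ first. Then $Q(T)-Q(T_J)=\sum_{i>k}Q_i$. By (B.6), this is within $C\omega K\sqrt r=o(\ell)$ of its mean. Next,
$$Q(T_J)=\frac{k^2}4\tau(G^2)+k^2\tau(\phi(G)),\qquad\phi(v)=\frac{\gamma v-\log(1+\gamma v)}{2\gamma^2}-\frac{v^2}4 .$$
We have $\phi'(v)=-\gamma v^2/(2+2\gamma v)$ and $\gamma\le\omega^{-7/2}$. By (B.5), the second term is within $C\gamma\omega^3K^{3/2}+o(1)=o(\ell)$ of its mean. The first term differs from its mean by $-y(k/2)^{3/2}+O(K)=-(y+o(1))\ell$. Together with (B.7), this proves (iii). ∎

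## C A spherical integral to fourth order

For symmetric $k\times k$ matrices put
$$\Phi(A,B)=\log\int_{\mathcal O_k}\exp\left\{\tfrac k2\operatorname{tr}(AU^\top BU)\right\}dU,\qquad a_j=\tau(A^j),\quad b_j=\tau(B^j).$$
The limiting series for $\Phi$ is known (Zuber 2008, Collins et al. 2009). We need an explicit remainder, which we obtain by the Schwinger–Dyson method of Collins et al.

**Lemma C.1.** *If $a_1=b_1=0$, $k\ge8$ and $\epsilon=\|A\|\|B\|\le1/16$, then*
$$\Phi(A,B)=k^2\left\{\frac{a_2b_2}4+\frac{a_3b_3}6+\frac{(a_4-2a_2^2)(b_4-2b_2^2)-a_2^2b_2^2}8\right\}+O(k^2\epsilon^5+k\epsilon).$$

*Proof.* Normalize $\|B\|=1$. Give $U\in SO(k)$ the density proportional to the integrand. Its logarithm has Hessian at most $2k\epsilon\le k/8$, so (A2) applies. Write $B$ for $U^\top BU$, and put $\langle P\rangle=\mathbb E\tau(P)$ for a word $P$ in $A,B$. If $P$ has bounded length and $j$ letters $A$, then (A2) gives $\operatorname{Var}\tau(P)=O(\epsilon^{2j}/k^2)$.

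Let $E$ range over the matrices $e_ie_j^\top-e_je_i^\top$ with $i<j$. For any matrix $P$ and antisymmetric $V$,
$$\sum_EEPE=P^\top-(\operatorname{tr}P)I,\qquad\sum_E\operatorname{tr}(EP)\operatorname{tr}(EV)=-2\operatorname{tr}(PV).$$
Integrate $\operatorname{tr}(EP)$ by parts along the rotation $\dot B=EB-BE$, sum over $E$, and divide by $k^2$. For a word containing $A$, the transposed terms and the covariances contribute $O(\epsilon/k)$. Thus
$$\sum_{P=P_1BP_2}\big(\langle P_1B\rangle\langle P_2\rangle-\langle P_1\rangle\langle BP_2\rangle\big)=\langle PBA\rangle-\langle PAB\rangle+O(\epsilon/k). \tag{C.1}$$

Suppose $P$ begins with $A$ and ends with $B$. The left side is then $\langle P\rangle$ plus products of moments of shorter words. With right side zero, this is the recursion for mixed moments of free variables. By induction on length, a word with $j$ letters $A$ has its free value up to $O(\epsilon^{j+1}+\epsilon/k)$.

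Write $\equiv$ for equality up to $O(\epsilon^5+\epsilon/k)$. For words with four letters $A$, the free values give
$$\langle A^4B^j\rangle\equiv a_4b_j,\qquad\langle A^2BA^2B^3\rangle\equiv a_2^2b_4,$$
$$\langle A^3B^jAB\rangle\equiv\langle A^2B^2ABAB\rangle\equiv\langle A^2BABAB^2\rangle\equiv\langle(AB)^4\rangle\equiv0 .$$

For $P=A^iB^j$, equation (C.1) reads
$$\langle A^iB^j\rangle\equiv a_ib_j+\langle A^{i+1}B^{j+1}\rangle-\langle A^iB^jAB\rangle .$$
Put $q_1=\langle ABAB\rangle$ and $q_2=\langle A^2B^2AB\rangle$. We obtain $\langle A^3B\rangle\equiv a_4b_2$ and
$$\langle AB\rangle\equiv a_2b_2+a_3b_3+a_4b_4-q_1-q_2 .$$
Up to $O(\epsilon/k)$, the moments $q_1$, $q_2$ and $\langle A^2B\rangle$ are $O(\epsilon^3)$, and $\langle AB^2\rangle=O(\epsilon^2)$. To the same accuracy, $\langle AB\rangle$ and $\langle A^2B^2\rangle$ equal $a_2b_2+O(\epsilon^3)$.

Now take $P=ABA^2B^2$, $(AB)^3$ and $ABAB$ in (C.1), noting that reversing a word preserves its trace:
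$$\begin{aligned}
q_2&\equiv b_2\langle A^3B\rangle-\langle AB\rangle\langle A^2B^2\rangle+a_2^2b_4\equiv a_4b_2^2-a_2^2b_2^2+a_2^2b_4,\\
\langle(AB)^3\rangle&\equiv\langle A^2B\rangle\langle AB^2\rangle-2q_1\langle AB\rangle\equiv0,\\
q_1&\equiv q_2-\langle AB\rangle^2-\langle(AB)^3\rangle\equiv q_2-a_2^2b_2^2 .
\end{aligned}$$
Hence
$$\langle AB\rangle\equiv a_2b_2+a_3b_3+(a_4-2a_2^2)(b_4-2b_2^2)-a_2^2b_2^2 .$$
Apply this with $tA$ in place of $A$, and integrate $\frac d{dt}\Phi(tA,B)=\frac{k^2}{2t}\langle tAB\rangle$ over $0<t\le1$. ∎

## D Proof of Theorem 2.2

For admissible $J$, let $s$ be the mean of $(\theta_i)_{i\in J}$ and write
$$\theta_i=s(1-\gamma\alpha_i)\quad(i\in J),\qquad\sum_{i\in J}\alpha_i=0 .$$
Call $J$ a *bulk* of $\theta$ if $\|\alpha\|_\infty\le\eta$.

### D.1 Draws without a bulk

**Lemma D.1.** *W.h.p., either $\theta$ has a bulk or $L\ge K^{1.51}$.*

*Proof.* Fix $\theta\in\Omega$ without a bulk. Let $m$ be a median of the $\log\theta_i$, and put $\delta=\frac14\eta\sqrt{K/n}$. More than $r$ indices satisfy $|\log\theta_i-m|>\delta$. Otherwise the remaining indices would form a bulk, because $e^{2\delta}-1\le\gamma\eta$.

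Let $F$ be the diagonal matrix of the numbers $\log\theta_i-m$, clipped to $[-\delta,\delta]$. Up to a change of sign, at least $r/2$ entries equal $\delta$ and at least $K/2$ are nonpositive. Hence $\|F-\tau(F)I\|_F^2\ge r\delta^2/4$.

For uniform $U$, the function $\|F-U^\top FU\|_F$ is $2\delta$-Lipschitz and has mean square at least $r\delta^2/2$. By (A2), it is at least $\delta\sqrt r/2$, except with probability $2e^{-cKr}$.

Let $e^{l_i}$ be the eigenvalues of $\Theta^{-1}U^\top\Theta U$. Outside the exceptional event, (A3) gives $\sum l_i^2\ge r\delta^2/4$. Also $|l_i|\le C\omega$, because $\theta\in\Omega$. The Hellinger affinity of the two corresponding laws of $X$ is then
$$\prod_i\cosh(l_i/2)^{-n/2}\le\exp(-cnr\delta^2/\omega)=\exp(-c'K^{1.53}/\omega).$$

We pass to the mixture $\bar p_\theta$ as in the random coding bound of Gallager (1965). The integral $\int(p_{\theta,\Gamma}\bar p_\theta)^{1/2}dX$ does not depend on $\Gamma$. Averaging over $\Gamma$ and applying Cauchy–Schwarz in $X$ gives
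$$\int(p_{\theta,\Gamma}\bar p_\theta)^{1/2}dX\le\Big(\iiint(p_{\theta,\Gamma}p_{\theta,\Gamma'})^{1/2}dX\,d\Gamma\,d\Gamma'\Big)^{1/2}\le\exp(-cK^{1.53}/\omega).$$
By Markov's inequality, under $p_{\theta,\Gamma}$ the event $\log(p_{\theta,\Gamma}/\bar p_\theta)\le K^{1.52}$ has probability at most $e^{-K\omega^2}$. This event depends only on $(\theta,Y)$. Apply Lemma B.2 and Lemma B.1(iii). ∎

### D.2 The likelihood on a bulk

Let $A=\operatorname{diag}(\alpha)$. Let $B$ be the traceless part of $\frac s{n\gamma}\Gamma_J^\top S\Gamma_J$, where $\Gamma_J$ consists of the columns in $J$. Define
$$x=\sqrt{k/2}\;a_2,\qquad u=\sqrt{k/2}\,(b_2-1),\qquad\beta=1+2\gamma^2 .$$
The following lemma is deterministic.

**Lemma D.2.** *If $J$ is a bulk and the estimates of Lemma B.3(i) hold, then*
$$\|B\|=\tilde O(1),\quad b_2=1+\tilde O(\eta^2),\quad b_3=\gamma+\tilde O(\eta^2),\quad b_4=2+\gamma^2+\tilde O(\eta), \tag{D.1}$$
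$$y=\beta x-u+\tilde O(K^{-0.16}), \tag{D.2}$$
$$\log(p_{\theta,\Gamma}/\bar p^J_{\theta,\Gamma})=x(k/2)^{3/2}+\tilde O(K^{1.34}). \tag{D.3}$$
*Furthermore, assume only (D.1). Let $\alpha$ vary subject to $\sum\alpha_i=0$ and $\|\alpha\|_\infty\le2\eta$, with all other variables fixed. Then*
$$\log\bar p^J_{\theta,\Gamma}=\mathrm{const}+\frac k2\Big(ux-\frac\beta2x^2\Big)+\tilde O(K^{0.9}). \tag{D.4}$$

*Proof.* Put $H=(I-\gamma A)^{-1/2}$ and $F=A(I-\gamma A)^{-1}$. Then $H^2=I+\gamma F$ and $\tau(F)=\gamma a_2+O(\eta^3)$. Since $\frac sn\Gamma_J^\top S\Gamma_J=H(I+\gamma G)H$, the matrix $B$ is the traceless part of $\tilde B=F+HGH$.

Lemma B.3(i) gives $\tau(\tilde B)=\tilde O(\eta^2)$ and
$$\begin{aligned}\tau(\tilde B^2)&=\tau(F^2)+2\tau(FH^2G)+\tau(G^2)+2\gamma\tau(FG^2)+\gamma^2\tau(FGFG)\\&=\tau(G^2)+\beta a_2+\tilde O(\eta^3).\end{aligned}$$
This proves (D.2) and the estimate of $b_2$. In operator norm,
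$$B=G+A+\tfrac\gamma2(AG+GA)+\tilde O(\eta^2).$$
This gives the estimates of $\|B\|$ and $b_4$. It also gives
$$b_3=\tau(G^3)+3\tau(AG^2)+3\gamma\tau(AG^3)+\tilde O(\eta^2)=\gamma+\tilde O(\eta^2).$$

The left side of (D.3) equals $\frac{k^2}2\tau(AB)-\Phi(A,B)$. Here $\tau(AB)=\tau(AF)+\tau(AH^2G)=a_2+\tilde O(\eta^3)$. By Lemma C.1, $\Phi(A,B)=k^2a_2/4+\tilde O(K^2\eta^3)$. Since $k^2a_2/4=x(k/2)^{3/2}$, we obtain (D.3).

Finally, $\log\bar p^J_{\theta,\Gamma}=\mathrm{const}+\frac n2\sum\log(1-\gamma\alpha_i)+\Phi(A,B)$. By Taylor expansion, Lemma C.1 and (D.1), the last two terms are, up to $\tilde O(K^{0.9})$,
$$-k^2\Big(\frac{a_2}4+\frac{\gamma a_3}6+\frac{\gamma^2a_4}8\Big)\qquad\text{and}\qquad k^2\Big(\frac{a_2b_2}4+\frac{\gamma a_3}6+\frac{\gamma^2a_4-\beta a_2^2}8\Big).$$
The terms in $a_3$ and $a_4$ cancel, which leaves (D.4). ∎

### D.3 Reciprocity between spread and overfitting

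**Proposition D.1.** *W.h.p., either $L\ge K^{1.501}$, or $\theta$ has a bulk for which*
$$xy=1+o(1)\qquad\text{and}\qquad L\ge(1-o(1))\,x\ell .$$

*Proof.* Fix an admissible $J$. Condition on $X$, on $(\theta_i,\Gamma_i)_{i\notin J}$ and on $s$. This fixes the spectrum of $B$, and hence $u$. Suppose that (D.1) holds and $s\le C_1$.

Rotate the columns in $J$ and vary $\alpha$ within $\|\alpha\|_\infty\le2\eta$. The prior density $g$ then changes by a factor $e^{O(K\eta)}$. By (D.4), the conditional density of $\alpha$ on this part of the hyperplane $\sum\alpha_i=0$ is proportional to
$$\exp\Big\{\frac k2\Big(ux-\frac\beta2x^2\Big)+\tilde O(K^{0.9})\Big\}.$$

Consider the two sets
$$\mathcal A_\pm=\big\{\alpha:\ \|\alpha\|_\infty\le\eta,\ \ x\le K^{0.002},\ \ \pm[1-x(\beta x-u)]\ge K^{-0.005}\big\}.$$
Dilate $\mathcal A_\pm$ by the factor $\sqrt{1+\delta}$, where $\delta=\pm K^{-0.01}$. The image lies in $\{\|\alpha\|_\infty\le2\eta\}$. Including the Jacobian, the logarithm of the mass increases at every point by at least
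$$\frac{k-1}2\log(1+\delta)-\frac k2\,\delta x(\beta x-u)-\frac k4\beta\delta^2x^2-\tilde O(K^{0.9})\ \ge\ \frac k2K^{-0.015}-O(K^{0.984}).$$
The image has mass at most one. So $\mathcal A_\pm$ has conditional probability at most $\exp(-K^{0.985}/4)$.

There are at most $(K+1)^r=\exp\tilde O(K^{0.97})$ admissible sets, so a union bound applies. W.h.p. $\theta\in\Omega$, and every bulk satisfies (D.1)–(D.3) by Lemmas B.3 and D.2. Hence w.h.p. every bulk with $x\le K^{0.002}$ satisfies $x(\beta x-u)=1+o(1)$. By (D.2), it then satisfies $xy=1+o(1)$.

Now suppose $L<K^{1.501}$. By Lemma D.1 there is a bulk. By Lemma B.1(iii) and (D.3),
$$L\ge x(k/2)^{3/2}-\tilde O(K^{1.34}).$$
This forces $x\le K^{0.002}$, so $xy=1+o(1)$. Since $y=\tilde O(1)$, we get $x\ge\log^{-C}K$. The error term above is therefore $o(x\ell)$. ∎

*Proof of Theorem 2.2.* If $L\ge K^{1.501}$, both bounds hold. Otherwise take the bulk given by Proposition D.1. It has $x\ge\log^{-C}K$, which proves (i). If $n\ge K\log^7K$, Lemmas B.1(ii) and B.3(iii) also give $L\ge(y-o(1))\ell$. Since $xy=1+o(1)$, we have $\max(x,y)\ge1-o(1)$, which proves (ii). ∎

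## E Proofs of Theorems 2.1 and 2.3

*Proof of Theorem 2.3.* Put $y_h=1/x_h=x_h-h$. Let $p_*$ be the likelihood of the covariance $\sigma^2I$, and let $s_0$ be the mean of the $\theta_i^0$.

*Step 1: reduction to an upper bound on $y$.* Under $\mathbb P$, the variable $\log(p_0/p_*)$ has mean $(h+o(1))\ell$ and variance $\frac n2\|\Sigma_0/\sigma^2-I\|_F^2=O(\ell)$. By Lemma B.1(i), w.h.p.
$$L\le\log(p_{\theta,\Gamma}/p_*)+\tilde O(K)=R+(h+o(1))\ell .$$
Lemma B.3(ii) now excludes the first alternative of Proposition D.1. Using Lemma B.3(iii), w.h.p. there is a bulk with
$$xy=1+o(1),\qquad(1-o(1))\,x\le\frac L\ell\le\frac1\ell\log\frac{p_{\theta,\Gamma}}{p_*}+o(1)=y+h+o(1). \tag{E.1}$$
We will show that $y\le y_h+o(1)$. Then $x\ge x_h-o(1)$, so every member of the chain in (E.1) tends to $x_h$.

Since $K/n\to0$, w.h.p. $\|\Psi/(n\sigma^2)-I\|=o(1)$. By (B.1), there is a sequence $\delta_K\to0$ such that w.h.p.
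$$\max_i|\theta_i/s_0-1|\le\delta_K. \tag{E.2}$$
Whenever $\max_i|\theta_i/s_0-1|=o(1)$, we have $g=g_0e^{o(K)}$. Here $g_0=g(s_0\mathbf 1,\Gamma)$, which does not depend on $\Gamma$.

For fixed $J$ and $s=s_0$, the condition $x\le x_h$ confines $(\theta_i)_{i\in J}$ to a ball of dimension $k-1$ and squared radius $s_0^2\gamma^2x_h\sqrt{2k}$. Its volume $V_k$ satisfies
$$\log V_k=\frac k2\log\frac{2\pi e\,s_0^2x_h\sqrt{2k}}n+O(\omega)=\log V_K+o(K). \tag{E.3}$$

*Step 2: a lower bound on $Z$.* Apply Lemma D.2 at the true parameter $(\theta^0,\Gamma^0)$ with $J=[K]$. By hypothesis $\|\alpha\|_\infty=O(K^{-1/4})$ there, so $[K]$ is a bulk, with $x=h+o(1)$.

The true residual matrix is standard Gaussian, so the estimates of Lemma B.3(i) hold w.h.p. The Lipschitz bound behind (B.5), together with (A1) at $t=\omega$, shows that its $y$ is $o(1)$. Thus (D.1) holds for $s=s_0$, and (D.2) gives $u=h+o(1)$.

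Consider the vectors $\theta$ with mean $s_0$ that satisfy $\|\alpha\|_\infty\le\eta$ and $(1-K^{-1/2})x_h\le x\le x_h$. They fill a fraction $1-o(1)$ of the ball in (E.3), since a uniform point of the ball has $\|\alpha\|_\infty=\tilde O(K^{-1/4})$ w.h.p. As $\beta\to1$, (D.4) shows that each of them satisfies
$$\bar p_\theta/\bar p_{\theta^0}=\exp\{-K(x_h-h)^2/4+o(K)\}.$$
Multiply these vectors by $t\in[1-1/(nK),1]$. This produces a set of $K$-dimensional volume $V_Ke^{O(\omega)}$, and $\bar p_{t\theta}\ge\bar p_\theta/2$. Hence w.h.p. $Z\ge z\bar p_{\theta^0}$ for a deterministic number
$$z=g_0V_K\exp\{-Ky_h^2/4-o(K)\}.$$

*Step 3: the upper bound on $y$.* Fix $\epsilon>0$. Let $\Omega'$ be the set of $\theta$ that satisfy (E.2) and have a bulk with $x\le x_h$. There are $e^{o(K)}$ admissible sets. The mean $s$ and the coordinates outside $J$ range over intervals of length at most one. By (E.3),
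$$\int_{\Omega'}\sup_\Gamma g\,d\theta\le g_0V_Ke^{o(K)}.$$

Suppose the bulk in (E.1) has $y\ge y_h+2\epsilon$. Outside an event of probability $o(1)$, we then have $\theta\in\Omega'$ and, by Lemma B.3(iii), $Q(T)\le\bar Q-(y_h+\epsilon)\ell$. By (B.3), (B.4) and Step 2, this has probability at most
$$o(1)+\exp\Big\{-\frac K4\big[(y_h+\epsilon)^2-y_h^2\big]+o(K)\Big\}\to0 .$$
Therefore $L/\ell$ and $\ell^{-1}\log(p_{\theta,\Gamma}/p_*)$ both tend to $x_h$ in probability.

*Step 4: the Frobenius norm.* Put $\rho_i=\lambda_i/\sigma^2$ and $W=\frac n4\sum(\rho_i-1)^2=\frac n4\|\Sigma/\sigma^2-I\|_F^2$. Then
$$\log\frac{p_{\theta,\Gamma}}{p_*}=\frac n2\sum_i(\rho_i-1-\log\rho_i)+\frac n2\sum_i(\rho_i-1)(T_{ii}-1).$$
By (E.2) and $s_0\sigma^2\to1$, the first term is $(1+o(1))W$. Since $nT_{ii}=\theta_i\psi_i+O(1)$, we have $\sum(T_{ii}-1)^2=O_P(K/n)$. By Cauchy–Schwarz, the second term is $O_P(\sqrt{KW})$. As $K=o(\ell)$, it follows that $W/\ell\to x_h$ in probability. ∎

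*Proof of Theorem 2.1.* The lower bound in (i) is Theorem 2.2(i). For the upper bound, $\bar p_{\theta^0}=p_0$ because $\Sigma_0$ is spherical. Lemmas B.1(i) and B.3(ii) then give $L\le R+\tilde O(K)=\tilde O(K^{3/2})$. Part (ii) is Theorem 2.3 with $h=0$, since $4\ell=\sqrt2K^{3/2}$. ∎
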